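# Existence of Optimal Solutions for Polynomial Problems with Noisy Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial optimization problem with finite optimal value need not have a solution. We prove existence theorems, valid in every degree and without convexity, compactness, or coercivity assumptions, for problems in which the decision is carried out with a random error, however small.

First, we consider discrete-time control problems with polynomial dynamics, nonnegative polynomial cost, an observed state, and unconstrained controls. If the control is subject to an independent additive error with a density, then an optimal stationary policy exists and value iteration converges, with or without discounting.

Second, we consider arbitrary polynomial programs whose cost and nonlinear constraints are evaluated by their shortfall risk under a nondegenerate Gaussian error. A finite optimal value is always attained for the logarithmic loss. For the loss $s_+^p$ it is attained for all but finitely many $p>0$. Exceptional exponents can occur, but never when the data are quadratic.

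## 1. INTRODUCTION

This paper is about three questions that reduce to the nonemptiness of a nested intersection of closed sets:

(a) Is the optimal value of a problem with polynomial data attained when it is finite?

(b) Is the optimal value a closed function of the right-hand sides of the constraints?

(c) In dynamic programming, can minimization over the control be interchanged with the limit as the horizon grows?

Bertsekas and Tseng [BeT04] study such intersections through the directions along which the sets escape to infinity. Their conditions cover convex polynomial programs and the Frank-Wolfe Theorem [FrW56]. For general polynomial data, however, all three answers are negative. The standard example for (a) is

$$f(x)=(x_1x_2-1)^2+x_1^2. \tag{1.1}$$

Its infimum is approached along a valley whose width tends to zero, so following the valley requires unlimited precision. We ask whether failures of existence persist when a decision $x$ is carried out as $x+\xi$, where $\xi$ is a random error. We obtain two main results.

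*Stochastic control* (Prop. 5.4). Consider the system and cost

$$x_{t+1}=f(x_t,u_t+\xi_t,w_t),\qquad E\sum_{t=0}^\infty\alpha^tg(x_t,u_t+\xi_t,w_t),\qquad 0<\alpha\le1,$$

where $f$ and $g\ge0$ are polynomial, the state is observed, and the control is unconstrained. The sequences $\{\xi_t\}$ and $\{w_t\}$ are i.i.d. and mutually independent. If $\xi_t$ has a density, then for any distribution of $w_t$, value iteration converges to the optimal cost and there is an optimal stationary policy.

*Constrained programs* (Prop. 5.3). Let $g_0,\ldots,g_r$ be arbitrary polynomials, let $\xi$ be nondegenerate Gaussian, and define the shortfall risks

$$R_i(x)=\min\big\{t\mid E\,\psi\big(g_i(x+\xi)-t\big)\le1\big\}.$$

Consider minimizing $R_0$ subject to $R_i\le0$, $i=1,\ldots,r$, and to linear constraints. Questions (a) and (b) have positive answers for $\psi(s)=\log(1+s_+)$. They have positive answers for $\psi(s)=s_+^p$ for all but finitely many $p>0$, and for every $p>0$ when the $g_i$ are quadratic. Every positive rational $p$ is exceptional for some program.

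We also show that the expected value of a polynomial bounded below attains its minimum over every nonempty set with closed linear images, provided the error has a density (Prop. 5.1). For nonnegative polynomials of fixed degree, polyhedral constraints, rational data, and spherical Gaussian error, some minimizer has at most singly exponential norm (Prop. 5.2).

Without noise, attainment is known under restrictions on degree, convexity, or behavior at infinity. It holds for quadratic and cubic costs on polyhedra [FrW56], [ABS82], for convex polynomial programs [BeK02], and under nondegeneracy conditions at infinity [DHP14]. It holds for a quadratic cost with one convex quadratic constraint and fails with two (Luo and Zhang [LuZ99]). Lee, Li, and Pham [LLP26] recently extended the positive result to one convex polynomial constraint. Closedness of all linear images of the feasible set does not suffice, even for quadratic costs [MNS18].

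In stochastic control, the standard existence and convergence theorems assume compact control sets or compact level sets in the control [Sch75], [BeS78], [FKZ12]. The closest noncoercive, nonconvex result that we know is the finite-horizon theorem of Pennanen, Perkkiö, and Rásonyi [PPR15]. It allows general integrands, but requires the strategies at which the horizon function is nonpositive to form a linear space along which the cost is constant. Our problems need not satisfy any of these conditions (Example 4.1).

Several ingredients are borrowed.

- The qualitative content of Prop. 2.1 is classical. It is a lemma of Hörmander [Hor55], and it reflects the Kostant-Rosenlicht theorem that unipotent orbits are closed [Ros61]. A similar effect of narrow valleys is familiar in spectral theory [Sim83].
- The normalized limits in Section 3 are Hörmander's localizations at infinity [Hor83].
- The proof of Prop. 4.2 uses the local slice construction [Fre06], a constructive form of the separation of generic orbits by invariants [Ros56].
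- For implementation errors, expected-violation constraints, and shortfall risk, see [BNT10], [Kle86], and [FoS02], respectively.

Section 2 treats a single averaged function. Section 3 proves the intersection theorem for arbitrary polynomial inequalities. Section 4, which is independent of Section 3, constructs a class of functions preserved by the dynamic programming recursion. Section 5 derives the existence theorems.

A prime denotes transpose, $|\cdot|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. A function is *closed* if it is lower semicontinuous. Its *level sets* are the sets where it is at most $\gamma$, for $\gamma\in\Re$. For a polynomial map $\Phi$, we write $\|\Phi\|$ for the sum of the absolute values of its coefficients, and $\tau_x\Phi$ for the translate $u\mapsto\Phi(x+u)$. The integer $d\ge1$ always bounds the degrees under discussion, so that

$$|\Phi(x)|\le\|\tau_x\Phi\|\le(1+|x|)^d\|\Phi\|. \tag{1.2}$$

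We will use the fact that a set within bounded distance of each of finitely many subspaces is within bounded distance of their intersection. Indeed, the sum of the distances is a norm on the quotient by the intersection.

## 2. TRANSLATES OF POLYNOMIALS AND RETRACTIVE LEVEL SETS

The *constancy space* of a polynomial map $\Phi$ on $\Re^n$ is $L_\Phi=\{v\mid D_v\Phi=0\}$, where $D_v$ is the derivative along $v$. We first show that translates of $\Phi$ can stay bounded only near this subspace.

Let $\Phi^{(j)}$ be the homogeneous part of degree $j$. For $j=1,\ldots,d$, let $M_j$ be the matrix of the linear map

$$v\mapsto\big(D_v\Phi^{(j)},\ldots,D_v\Phi^{(d)}\big).$$

Let $\kappa\ge1$ bound the reciprocals of the nonzero singular values of these matrices.

**Proposition 2.1:** For every $x\in\Re^n$,

$$\mathrm{dist}(x,L_\Phi)\le d\,b(x)^{(d+1)^{d-1}},\qquad\text{where}\quad b(x)=\kappa(1+\|\Phi\|)(1+\|\tau_x\Phi\|).$$

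**Proof:** Let $L_j$ be the nullspace of $M_j$ and let $L_{d+1}=\Re^n$, so that $L_1=L_\Phi$. Take $v\in L_{j+1}$. The parts of $\Phi$ of degree above $j$ are invariant under translation by $v$. Hence the part of $\tau_v\Phi$ of degree $j-1$ is $\Phi^{(j-1)}+D_v\Phi^{(j)}$, and

$$|M_jv|\le\|D_v\Phi^{(j)}\|\le\|\Phi\|+\|\tau_v\Phi\|.$$

The projection $\bar v$ of $v$ on $L_j$ therefore satisfies $1+|v-\bar v|\le b(v)$. By Eq. (1.2), $b(\bar v)\le b(v)^{d+1}$. Starting from $x$, we project successively on $L_d,\ldots,L_1$ and add the $d$ displacements. **Q.E.D.**

To apply this estimate we need a probabilistic way of bounding coefficients.

**Proposition 2.2:** Let $V$ be a finite-dimensional space of polynomial maps. Let $\zeta$ be a random vector such that $\Psi(\zeta)\ne0$ almost surely for each nonzero $\Psi\in V$. Then for every $M$, the set

$$\big\{\Psi\in V\mid P(|\Psi(\zeta)|\le M)\ge1/2\big\}$$

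is bounded. The hypothesis holds for every $V$ if $\zeta$ has a density.

**Proof:** Otherwise the set contains $\Psi_k$ with $\|\Psi_k\|\to\infty$ and $\Psi_k/\|\Psi_k\|\to\Psi\ne0$. Then $|\Psi_k(\zeta)|\to\infty$ almost surely, a contradiction. The last assertion holds because the zero set of a nonzero polynomial has Lebesgue measure zero. **Q.E.D.**

**Definition 2.1:** A polynomial map $\Phi$ *governs* a $[0,\infty]$-valued function $J$ on a set $Y$ if:

(1) $J(x)=J(y)$ whenever $x,y\in Y$ and $\Phi(x)=\Phi(y)$.

(2) $\Phi$ is bounded on $\{x\in Y\mid J(x)\le\gamma\}$ for every $\gamma\in\Re$.

A function $F:\Re^n\mapsto[0,\infty]$ is *cylindrical* if it is closed and there is a subspace $L$ such that $F$ is invariant under translation by $L$ and each level set of $F$ is within bounded distance of $L$.

A nonnegative polynomial governs itself. A nonempty level set of a cylindrical function is the sum of a compact set and a subspace, so it is retractive in the sense of [BeT04] (see Prop. 2.5 there). Averaging turns the first property into the second.

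**Proposition 2.3:** Let $J:\Re^n\mapsto[0,\infty]$ be a Borel function governed by $\Phi$ on a set $Y$ whose complement has Lebesgue measure zero. If $\xi$ has a density, then $F(x)=E\,J(x+\xi)$ is cylindrical, with subspace $L_\Phi$.

**Proof:** The function $x\mapsto E\min\{J(x+\xi),k\}$ is a convolution of a bounded function and an integrable one, so it is continuous. Its supremum over $k$ is $F$, which is therefore closed.

For each $x$ we have $x+\xi\in Y$ almost surely, so condition (1) gives invariance under $L_\Phi$.

Let $\gamma\ge0$ and $F(x)\le\gamma$. Then $J(x+\xi)\le2\gamma+1$ with probability at least $1/2$. By condition (2), $|(\tau_x\Phi)(\xi)|\le M$ with probability at least $1/2$, where $M$ does not depend on $x$. Proposition 2.2 bounds $\|\tau_x\Phi\|$, and Prop. 2.1 bounds $\mathrm{dist}(x,L_\Phi)$. **Q.E.D.**

We say that a set $X$ has *closed linear images* if $AX$ is closed for every matrix $A$. Polyhedral sets have this property. So do all retractive sets, by Prop. 2.7(b) of [BeT04].

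**Proposition 2.4:** Let $X$ be nonempty with closed linear images, and let $F_1\le F_2\le\cdots$ be cylindrical. Then $\sup_kF_k$ attains its minimum over $X$, and

$$\min_{x\in X}\sup_kF_k(x)=\sup_k\inf_{x\in X}F_k(x).$$

**Proof:** Let $\gamma$ be the right-hand side. Since $\sup_kF_k\ge\gamma$ on $X$, we may assume $\gamma<\infty$. Let $L$ be the intersection of the subspaces associated with the $F_k$. It equals the intersection of finitely many of them. Let $\Pi$ be the projection on $L^\perp$. The sets

$$S_k=\{y\in\Pi X\mid F_k(y)\le\gamma+1/k\}$$

are nonempty, closed, and nested. For large $k$ they are within bounded distance of $L$, and hence compact. Thus some $x\in X$ has $\Pi x\in\cap_kS_k$, and this $x$ satisfies $\sup_kF_k(x)\le\gamma$. **Q.E.D.**

## 3. HORIZON SEQUENCES AND AN INTERSECTION THEOREM

A constraint polynomial is usually unbounded below, and its averaged level sets need not be cylindrical. In [BeT04], a constraint that is not retractive is handled by moving along a ray on which it is eventually satisfied. For nonconvex polynomials we use sequences in place of rays.

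Throughout this section, $\xi$ is Gaussian with zero mean and positive definite covariance.

**Definition 3.1:** A *loss of order* $p\in[0,\infty)$ is a continuous nondecreasing function $\psi:\Re\mapsto[0,\infty)$ such that

$$\lim_{s\to-\infty}\psi(s)=0,\qquad\lim_{s\to\infty}\psi(s)=\infty,\qquad\lim_{s\to\infty}\frac{\log\psi(s)}{\log s}=p.$$

The *risk* of a polynomial $g$ under $\psi$ is

$$R(x)=\min\{t\mid H(x,t)\le1\},\qquad H(x,t)=E\,\psi\big(g(x+\xi)-t\big).$$

By dominated convergence, $H$ is finite and continuous. It is nonincreasing in $t$, with limit $\infty$ as $t\to-\infty$ and limit $0$ as $t\to\infty$. Hence $R$ is real-valued, and $R(x)\le t$ if and only if $H(x,t)\le1$.

For $\psi(s)=s_+/\beta$ with $\beta>0$, the constraint $R(x)\le0$ says that the expected violation of $g\le0$ is at most $\beta$. The loss $\log(1+s_+)$ has order $0$. If $\psi(0)=1$ and $\psi$ is strictly increasing near $0$, then $R\to g$ pointwise as the covariance tends to zero.

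We need one estimate on shifts of $\xi$. Let $0<q<\bar q$, and let $v$ range over a bounded set. There is a constant $C$ such that for every Borel function $Z\ge0$,

$$E\,Z(v+\xi)^q\le C\big(E\,Z(\xi)^{\bar q}\big)^{q/\bar q}. \tag{3.1}$$

This follows from Hölder's inequality, because the ratio of the densities of $v+\xi$ and $\xi$ is the exponential of an affine function.

Now fix polynomials $g_0,\ldots,g_r$, a matrix $A$, and a polyhedral set

$$X=\{x\mid a_j'x\le b_j,\ j=1,\ldots,m\}.$$

For $I\subset\{0,\ldots,r\}$ and $K\subset\{1,\ldots,m\}$, let

$$L(I,K)=\{z\mid Az=0,\ \ z\in L_{g_i}\text{ for }i\notin I,\ \ a_j'z=0\text{ for }j\notin K\}.$$

**Definition 3.2:** A sequence $\{z_k\}\subset L(I,K)$ is a *horizon sequence* for $(I,K)$ if $a_j'z_k\to-\infty$ for $j\in K$, and for each $i\in I$,

$$\|\tau_{z_k}g_i\|\to\infty,\qquad\frac{\tau_{z_k}g_i}{\|\tau_{z_k}g_i\|}\to h_i,$$

where the polynomial $h_i$ is nonpositive on $\Re^n$. The sequence *has exponent* $q>0$ if

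$$\sup_kE\,g_i(z_k+\xi)_+^q<\infty,\qquad\forall\ i\in I.$$

When a horizon sequence exists, the *critical exponent* $p(I,K)$ is the supremum of the exponents of all horizon sequences for $(I,K)$.

Along a horizon sequence, the constraints in $I$ are violated with vanishing probability, but the violations may be large. The next proposition shows that the sequence can be chosen so that their size is at most a fixed power of the reciprocal of their probability, in the sense of moments.

**Proposition 3.1:** If $(I,K)$ has a horizon sequence, then $p(I,K)>0$. If it has one whose limits $h_i$ are all constant, then $p(I,K)=\infty$.

**Proof:** Fix a horizon sequence and its limits $h_i$. For $\epsilon\in(0,1)$, let $Z_\epsilon$ be the set of $z\in L(I,K)$ such that for all $j\in K$ and $i\in I$,

$$a_j'z\le-\frac1\epsilon,\qquad\|\tau_zg_i\|\ge\frac1\epsilon,\qquad\left\|\frac{\tau_zg_i}{\|\tau_zg_i\|}-h_i\right\|\le\epsilon.$$

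These sets are nonempty. By the Tarski-Seidenberg theorem, $\inf\{|z|\mid z\in Z_\epsilon\}$ is a semialgebraic function of $1/\epsilon$. A semialgebraic function of one variable grows at most polynomially ([BCR98], Prop. 2.6.1). Hence there is an $N\ge1$ such that for all small $\epsilon$ we can choose $z_\epsilon\in Z_\epsilon$ with $|z_\epsilon|\le\epsilon^{-N}$. As $\epsilon$ runs through a sequence tending to zero, these vectors form a horizon sequence.

Fix $i\in I$. If $g_i(z_\epsilon+\xi)>0$, then $h_i\le0$ and Eq. (1.2) give $|h_i(\xi)|\le\epsilon(1+|\xi|)^d$. Therefore

$$\pi_\epsilon:=P\big(g_i(z_\epsilon+\xi)>0\big)\le P\big((1+|\xi|)^d>\epsilon^{-1/2}\big)+P\big(|h_i(\xi)|\le\epsilon^{1/2}\big).$$

The first term decays faster than every power of $\epsilon$. For a fixed nonzero polynomial $h$ of degree at most $d$, the Carbery-Wright inequality [CaW01] gives $P(|h(\xi)|\le\eta)\le C\eta^{1/d}$ for all $\eta>0$. So the second term is $O(\epsilon^{1/(2d)})$. It is zero if $h_i$ is constant, since then $h_i=-1$.

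By the Cauchy-Schwarz inequality and Eq. (1.2),

$$E\,g_i(z_\epsilon+\xi)_+^q\le C_q\,\epsilon^{-Ndq}\,\pi_\epsilon^{1/2}.$$

This is bounded for $q\le1/(4Nd^2)$, and for every $q$ if $h_i$ is constant. **Q.E.D.**

Let $\mathcal E$ be the set of critical exponents that are finite. It is a *finite subset of* $(0,\infty)$, determined by the $g_i$, the $a_j$, the matrix $A$, and the distribution of $\xi$. We now show that only these orders can obstruct the intersection property.

**Proposition 3.2:** Let $R_i$ be the risk of $g_i$ under a loss $\psi_i$, where $\psi_0,\ldots,\psi_r$ have a common order $p\notin\mathcal E$. Let a vector $y$ and scalars $t_0,\ldots,t_r$ be such that the sets

$$S_k=\big\{x\in X\ \big|\ |Ax-y|\le1/k,\ \ R_i(x)\le t_i+1/k,\ i=0,\ldots,r\big\}$$

are nonempty for all $k\ge1$. Then $\cap_kS_k$ is nonempty. Equivalently, the set

$$\{(Ax,t)\mid x\in X,\ R_i(x)\le t_i,\ i=0,\ldots,r\}$$

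is closed.

**Proof:** We split a sequence $x_k\in S_k$ into a convergent part and a horizon sequence. We then replace the horizon sequence with one of higher exponent.

*Step 1: the splitting.* Passing to a subsequence, we may assume that each sequence $\|\tau_{x_k}g_i\|$ is either bounded or tends to $\infty$. Let $I$ be the set of indices of the second kind. We may also assume that each sequence $a_j'x_k$ is either bounded or tends to $-\infty$. Let $K$ be the set of indices of the second kind.

By Prop. 2.1, $\{x_k\}$ is within bounded distance of each of the subspaces that define $L(I,K)$, and hence of $L(I,K)$. Passing to a further subsequence, we have

$$x_k=v_k+z_k,\qquad z_k\in L(I,K),\qquad v_k\to v,$$

and $\tau_{x_k}g_i/\|\tau_{x_k}g_i\|\to\bar h_i\ne0$ for $i\in I$.

Let $H_i$ correspond to $g_i$ and $\psi_i$ as in Definition 3.1. For $i\notin I$ we have

$$H_i(v_k,t_i+1/k)=H_i(x_k,t_i+1/k)\le1,$$

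so $H_i(v,t_i)\le1$. The same reasoning applies to $A$ and to $a_j$ for $j\notin K$. Thus every $x\in v+L(I,K)$ satisfies

$$Ax=y,\qquad R_i(x)\le t_i\quad(i\notin I),\qquad a_j'x\le b_j\quad(j\notin K). \tag{3.2}$$

*Step 2: $\{z_k\}$ is a horizon sequence.* For $i\in I$ we have

$$E\,\psi_i\big(g_i(x_k+\xi)-t_i-1\big)\le1. \tag{3.3}$$

If $\bar h_i$ were positive somewhere, then $g_i(x_k+\xi)\to\infty$ with positive probability. By Fatou's lemma this contradicts Eq. (3.3). Hence $\bar h_i\le0$. Since

$$\frac{\tau_{z_k}g_i}{\|\tau_{x_k}g_i\|}\to\tau_{-v}\bar h_i\ne0,$$

and $a_j'z_k\to-\infty$ for $j\in K$, the sequence $\{z_k\}$ is a horizon sequence for $(I,K)$.

*Step 3: $p<p(I,K)$.* If $p=0$, this is Prop. 3.1. If $p>0$, take any $0<q<\bar q<p$. Since $\psi_i$ has order $p$, there is a $C$ with

$$s_+^{\bar q}\le C\big(1+\psi_i(s-t_i-1)\big),\qquad\forall\ s\in\Re.$$

By Eq. (3.3), $E\,g_i(x_k+\xi)_+^{\bar q}$ is bounded. By Eq. (3.1) with the shifts $-v_k$, the sequence $\{z_k\}$ has exponent $q$. Hence $p\le p(I,K)$, and equality is excluded because $p\notin\mathcal E$.

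*Step 4: a point of the intersection.* By Step 3, there is a horizon sequence $\{\tilde z_k\}$ for $(I,K)$ with an exponent $q>p$. Fix $i\in I$. The corresponding limit $h_i$ is nonzero and nonpositive, so $h_i(v+\xi)<0$ almost surely. It follows that $g_i(v+\tilde z_k+\xi)\to-\infty$ almost surely, and

$$W_k:=\psi_i\big(g_i(v+\tilde z_k+\xi)-t_i\big)\to0\quad\text{almost surely}.$$

Choose $p<q_1<q_2<q$. We have $\psi_i(s-t_i)\le C(1+s_+^{q_1})$ for some $C$, while $E\,g_i(v+\tilde z_k+\xi)_+^{q_2}$ is bounded by Eq. (3.1). So $E\,W_k^{q_2/q_1}$ is bounded, $\{W_k\}$ is uniformly integrable, and $E\,W_k\to0$.

Thus for large $k$, the vector $x=v+\tilde z_k$ satisfies $R_i(x)\le t_i$ for $i\in I$, and $a_j'x\le b_j$ for $j\in K$. Together with Eq. (3.2), this shows that $x$ belongs to all the sets in the statement. **Q.E.D.**

For many polynomials there are no exceptional orders.

**Proposition 3.3:** The set $\mathcal E$ is empty if each $g_i$ satisfies one of the following conditions:

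(1) $g_i$ is bounded below on $\Re^n$.

(2) Each of the derivatives $\partial^2g_i/\partial x_l^2$, $l=1,\ldots,n$, is bounded below on $\Re^n$.

Condition (2) holds for all quadratic, convex, and multi-affine polynomials, and for their sums.

**Proof:** Let $h_i$ be a limit of a horizon sequence. Under (1) we would have $h_i\ge0$, which is impossible since $h_i\le0$ and $\|h_i\|=1$. Under (2) we have $\partial^2h_i/\partial x_l^2\ge0$. Then $h_i$ is convex and bounded above on every line parallel to a coordinate axis, so it is constant. Proposition 3.1 applies. **Q.E.D.**

## 4. PARTIAL MINIMIZATION

Proposition 2.3 handles the last stage of a control problem. To proceed backwards we must understand the resulting optimal cost, which in general is neither polynomial nor closed.

**Example 4.1**

Let $\xi$ be a standard normal scalar. Then

$$\min_uE\big(x_1(u+\xi)-x_2\big)^2=\begin{cases}x_1^2&\text{if }x_1\ne0,\\x_2^2&\text{if }x_1=0.\end{cases}$$

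This function is not closed at $(0,1)$. The minimizer $u=x_2/x_1$ is unbounded near that point, and at that point the nonempty level sets in $u$ are not compact.

Consider also the two-stage cost $\big(u_1+\xi_1-(u_0+\xi_0)^2\big)^2$. Its horizon function vanishes at $(0,1)$ but not at $(0,-1)$, so the linearity condition of [PPR15] fails.

The first function in the example is governed by $x_1$ off the line $x_1=0$, and by $x_2$ on that line. We cannot ignore the line, since the state may lie on it with positive probability. We therefore let the governing map depend on the distribution of the state.

**Definition 4.1:** A probability measure $\mu$ on $\Re^n$ is *irreducible* if every polynomial is either zero $\mu$-almost everywhere or nonzero $\mu$-almost everywhere. A Borel function $J:\Re^n\mapsto[0,\infty]$ is *governed* if for every irreducible $\mu$, some polynomial map governs $J$ on a Borel set of $\mu$-measure one.

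Nonnegative polynomials are governed. So is $h\circ\Phi$ whenever $\Phi$ is a polynomial map and $h$ is a $[0,\infty]$-valued Borel function with bounded level sets.

Point masses, measures with a density, and polynomial images of irreducible measures are irreducible. We need two further facts.

*A product $\mu\times\nu$ of irreducible measures is irreducible.* Choose monomials $m_1(w),\ldots,m_s(w)$ that form a basis for the polynomials of degree at most $d$ modulo those that vanish $\nu$-almost everywhere. Any polynomial map $\Phi(x,w)$ of degree at most $d$ can be written, for all $x$ and all $w$ in a set of $\nu$-measure one, as

$$\Phi(x,w)=\sum_{i=1}^s\Psi_i(x)m_i(w), \tag{4.1}$$

with $\Psi_i$ polynomial. Let $\Phi$ be scalar. If all the $\Psi_i$ vanish almost everywhere, so does $\Phi$. Otherwise some $\Psi_i(x)$ is nonzero for almost every $x$. For each such $x$, $\Phi(x,w)\ne0$ for almost every $w$.

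*Every probability measure $\nu$ is a countable mixture of irreducible ones.* Let $B$ be a Borel set with $\nu(B)>0$. By Hilbert's basis theorem there is a minimal algebraic set $W$ with $\nu(B\cap W)>0$. By minimality, $\nu$ conditioned on $B\cap W$ is irreducible. Now take a maximal disjoint family of Borel sets of positive measure with irreducible conditional measures. It is countable, and by the preceding observation its union has measure one.

**Proposition 4.1:** The class of governed functions is preserved by:

(a) Composition with a polynomial map of the variables.

(b) Countable suprema, and countable sums with positive weights.

(c) The passage from $J(x,w)$ to $\bar J(x)=\int J(x,w)\,\nu(dw)$, for any probability measure $\nu$.

**Proof:** (a) Let $f$ be a polynomial map and let $\mu$ be irreducible. Its image under $f$ is irreducible, so some $\Phi$ governs $J$ on a set $Y$ with $\mu(f^{-1}(Y))=1$. Then $\Phi\circ f$ governs $J\circ f$ on $f^{-1}(Y)$.

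(b) Let $J$ be the supremum or weighted sum of $J_1,J_2,\ldots$, and let $\Phi_k$ govern $J_k$ on a set $Y_k$ of $\mu$-measure one. Consider the ideal of polynomials in $(x,y)$ generated by the components of all the maps $\Phi_k(x)-\Phi_k(y)$. By Hilbert's basis theorem, it is generated by those with $k\le N$, for some $N$.

Put $\Phi=(\Phi_1,\ldots,\Phi_N)$ and $Y=\cap_kY_k$. If $x,y\in Y$ and $\Phi(x)=\Phi(y)$, then $J_k(x)=J_k(y)$ for all $k$, so $J(x)=J(y)$. Each $J_k$ is bounded on each level set of $J$. Hence $\Phi$ governs $J$ on $Y$.

(c) The function $\bar J$ is Borel by Tonelli's theorem. By (b), we may assume that $\nu$ is irreducible. Given an irreducible $\mu$, let $\Phi$ govern $J$ on a set $Z$ of $(\mu\times\nu)$-measure one, and expand $\Phi$ as in Eq. (4.1). Let $Y$ be the set of $x$ whose section $Z_x$ has $\nu$-measure one. Then $\mu(Y)=1$.

We claim that $\Psi=(\Psi_1,\ldots,\Psi_s)$ governs $\bar J$ on $Y$. If $x,y\in Y$ and $\Psi(x)=\Psi(y)$, then $J(x,w)=J(y,w)$ for almost every $w$, so $\bar J(x)=\bar J(y)$. If $x\in Y$ and $\bar J(x)\le\gamma$, Markov's inequality gives $\nu(|\Phi(x,\cdot)|\le M)\ge1/2$, with $M$ independent of $x$. Proposition 2.2, applied to the space of maps $\sum_ic_im_i(w)$, bounds $\Psi(x)$. **Q.E.D.**

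The main step is the next proposition. We say that a polynomial map $\Psi(x,u)$ is *closed under differentiation in* $u$ if every derivative $\partial\Psi_i/\partial u_j$ is either zero or a component of $\Psi$.

**Proposition 4.2:** Let $\mu$ be irreducible and let $Y$ be a Borel set with $\mu(Y)=1$. Suppose that $Q$ is governed on $Y\times\Re^m$ by a map $\Psi(x,u)$ that is closed under differentiation in $u$. Then some polynomial map governs $\inf_uQ(x,u)$ on a Borel set of $\mu$-measure one.

**Proof:** We use induction on $m$, the case $m=0$ being trivial.

View $\Psi$ as a polynomial in $u$ whose coefficients are polynomials in $x$. Replace by zero each coefficient that vanishes $\mu$-almost everywhere, and remove from $Y$ the null set on which this changes $\Psi$. The replacement commutes with differentiation in $u$, so the hypotheses are preserved. By irreducibility, every remaining nonzero coefficient is nonzero almost everywhere.

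If $\Psi$ does not depend on $u$, then neither does $Q$ on $Y\times\Re^m$, and we are done. Otherwise, repeated differentiation yields a component $s$ of $\Psi$ of degree exactly one in $u$. After reordering coordinates, we may assume that

$$a(x)=\frac{\partial s}{\partial u_m}$$

is a nonzero polynomial. It is also a component of $\Psi$. Remove its zero set from $Y$.

Write $u=(\bar u,u_m)$, and let $e_m$ be the last coordinate vector. Define

$$\Theta=\sum_{j=0}^d\frac{(-s)^ja^{d-j}}{j!}\,\frac{\partial^j\Psi}{\partial u_m^j}.$$

By Taylor's formula, when $a(x)\ne0$,

$$\Theta(x,u)=a(x)^d\,\Psi\Big(x,\ u-\frac{s(x,u)}{a(x)}e_m\Big). \tag{4.2}$$

The argument on the right is the unique zero of $s$ on the line through $(x,u)$ in the direction $e_m$. Hence $\Theta$ does not depend on $u_m$.

Let $\bar\Psi(x,\bar u)$ consist of $a$, the components of $\Theta$, and all their derivatives in $\bar u$. This map is closed under differentiation in $\bar u$. We show that it governs

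$$\bar Q(x,\bar u)=\inf_{u_m}Q(x,\bar u,u_m)$$

on $Y\times\Re^{m-1}$.

The algebra generated by the components of $\Psi$ is preserved by differentiation in $u$, and it contains $a$ and the components of $\Theta$. So $\bar\Psi=G\circ\Psi$ for some polynomial map $G$. If $x\in Y$ and $\bar Q(x,\bar u)\le\gamma$, choose $u_m$ with $Q(x,u)\le\gamma+1$. Then $\Psi(x,u)$ lies in a bounded set depending only on $\gamma$, and therefore so does $\bar\Psi(x,\bar u)$. This is condition (2) of Definition 2.1.

Now suppose that $\bar\Psi(x,\bar u)=\bar\Psi(y,\bar v)$ with $x,y\in Y$. Then $a(x)=a(y)\ne0$. By Eq. (4.2), there are scalars $u_m$ and $v_m$ such that $\Psi(x,\bar u,u_m)=\Psi(y,\bar v,v_m)$. Since $\Psi$ is closed under differentiation, all its derivatives in the last variable agree at these two points as well. Hence

$$\Psi(x,\bar u,u_m+t)=\Psi(y,\bar v,v_m+t),\qquad\forall\ t\in\Re.$$

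Thus $Q$ takes the same values on the two lines, and $\bar Q(x,\bar u)=\bar Q(y,\bar v)$. This is condition (1).

The induction hypothesis, applied to $\bar Q$, completes the proof. **Q.E.D.**

Noise in the control supplies exactly the closure under differentiation that Prop. 4.2 requires.

**Proposition 4.3:** Let $J:\Re^n\times\Re^m\mapsto[0,\infty]$ be governed, let $\xi$ have a density on $\Re^m$, and define

$$Q(x,u)=E\,J(x,u+\xi),\qquad M(x)=\inf_uQ(x,u).$$

Then $Q(x,\cdot)$ is cylindrical for every $x$, the function $M$ is governed, and there is a Borel map $\pi$ with $Q(x,\pi(x))=M(x)$ for all $x$.

**Proof:** Let $\lambda$ be the standard Gaussian measure on $\Re^m$, which has the same null sets as Lebesgue measure. For fixed $x$, apply Definition 4.1 to the product of the point mass at $x$ and $\lambda$. This shows that $J(x,\cdot)$ satisfies the hypothesis of Prop. 2.3. So $Q(x,\cdot)$ is cylindrical, and it attains its minimum by Prop. 2.4.

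For measurability we use the Arsenin-Kunugui theorem ([Kec95], Theorem 18.18). It implies that a Borel subset of $\Re^n\times\Re^m$ with closed sections has a Borel projection on $\Re^n$, and contains the graph of a Borel map defined on that projection. The function $Q$ is Borel, and $\{M\le\gamma\}$ is the projection of $\{Q\le\gamma\}$. So $M$ is Borel. Applying the theorem to $\{(x,u)\mid Q(x,u)\le M(x)\}$ gives $\pi$.

Finally, let $\mu$ be irreducible, and let $\Phi$ govern $J$ on a set $Z$ of $(\mu\times\lambda)$-measure one. The set $Y=\{x\mid\lambda(Z_x)=1\}$ has $\mu$-measure one. For $x\in Y$ and *every* $u$, we have $(x,u+\xi)\in Z$ almost surely.

Let $\Psi$ consist of the components of $\Phi$ and all their derivatives in $u$. Up to factorials, $\Psi(x,u)$ is the coefficient vector of the polynomial map $v\mapsto\Phi(x,u+v)$. It therefore determines $Q(x,u)$ on $Y\times\Re^m$. By Markov's inequality and Prop. 2.2, it is bounded on each level set of $Q$ in $Y\times\Re^m$. Thus $\Psi$ governs $Q$ there, and Prop. 4.2 shows that $M$ is governed. **Q.E.D.**

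## 5. EXISTENCE OF OPTIMAL SOLUTIONS

We begin with the minimization of an expected cost.

**Proposition 5.1: (Frank-Wolfe Theorem in Every Degree)** Let $X\subset\Re^n$ be nonempty and let $\xi$ have a density. If $X$ has closed linear images, then $E\,f(x+\xi)$ attains its minimum over $X$ for every polynomial $f$ that is bounded below on $X+\mathrm{supp}\,\xi$. If $E|\xi|^2<\infty$, the converse also holds.

**Proof:** Let $c$ be a lower bound. On $X$, the cost equals $c+E\,|f(x+\xi)-c|$, and $f$ governs $|f-c|$. Apply Props. 2.3 and 2.4.

For the converse, let $y$ be in the closure of $AX$ and take $f(x)=|Ax-y-A\,E\xi|^2$. The expected cost is $|Ax-y|^2$ plus a constant, so a minimizer satisfies $Ax=y$. **Q.E.D.**

The error must affect all coordinates. If only $x_2$ is perturbed in Eq. (1.1), with mean zero and variance $\sigma^2$, the expected cost is $f(x)+\sigma^2x_1^2$, which has no minimizer. Also, the lower bound must be imposed on $f$ rather than on its expectation, because Gaussian averaging is a bijection on polynomials of degree at most $d$.

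The proof gives a bound on the size of a solution. Slot, Steurer, and Wiedmer [SSW25] prove a singly exponential bound for convex polynomials without noise. They also observe that the only minimizer of a nonconvex quartic can have doubly exponential norm.

**Proposition 5.2:** Fix $d$. Let $f$ be a rational polynomial of degree at most $d$ that is nonnegative on $\Re^n$. Let $X$ be a nonempty rational polyhedral set, and let $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$ rational. If $\ell\ge n$ is the binary length of the data, then $E\,f(x+\xi)$ has a minimizer over $X$ of norm at most $2^{\mathrm{poly}(\ell)}$.

**Proof:** Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(\ell)}$. The reciprocals of the nonzero singular values of a rational matrix of polynomial binary length are moderate.

The set $X$ contains a point of moderate norm, so the optimal value is moderate. Let $x^*$ be optimal and put $q=\tau_{x^*}f$. Then $E|q(\xi)|$ is the optimal value. Gaussian polynomials satisfy $E\,q(\xi)^2\le c_d(E|q(\xi)|)^2$, with $c_d$ depending only on $d$ [CaW01]. Moreover, $E\,q(\xi)^2$ is a positive definite quadratic form in the coefficients of $q$, with a rational matrix of polynomial length. Hence $\|q\|$ is moderate.

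By Prop. 2.1, $\mathrm{dist}(x^*,L_f)$ is moderate, and so is $|M_1x^*|$. Every point of $\{x\in X\mid M_1x=M_1x^*\}$ is optimal. This polyhedral set has a rational constraint matrix of polynomial length and a right-hand side of moderate norm. Cramer's rule, applied to a minimal face, gives a point of moderate norm in it. **Q.E.D.**

### Polynomial Constraints

**Proposition 5.3: (Arbitrary Polynomial Programs)** Let $g_0,\ldots,g_r$ be polynomials, let $X$ be polyhedral, and let $\xi$ be Gaussian with zero mean and positive definite covariance. There is a finite set $\mathcal E\subset(0,\infty)$ with the following property. If $R_0,\ldots,R_r$ are the risks of these polynomials under losses of a common order $p\notin\mathcal E$, then the problem

$$\begin{aligned}&\text{minimize}\quad R_0(x)\\&\text{subject to}\quad x\in X,\quad R_i(x)\le t_i,\ \ i=1,\ldots,r,\end{aligned}$$

has an optimal solution whenever its optimal value $V(t)$ is finite. Furthermore, $V$ is a closed function of $t\in\Re^r$.

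These conclusions always hold for losses of order $0$. They hold for every order if the $g_i$ are quadratic, or more generally satisfy the conditions of Prop. 3.3.

**Proof:** By Prop. 3.2 with $A=0$, the set

$$S=\{(t,t_0)\mid\text{there is an }x\in X\text{ with }R_i(x)\le t_i,\ i=0,\ldots,r\}$$

is closed. Since $S\subset\mathrm{epi}(V)\subset\mathrm{cl}(S)$, we have $S=\mathrm{epi}(V)$. This gives both attainment and closedness. The last assertions follow from Props. 3.1 and 3.3. **Q.E.D.**

The way in which the constraints are evaluated matters. Let $\xi$ be standard normal, and minimize $x_2$ over $x\ge0$ subject to a noisy version of $x_1x_2\ge1$. If we require the inequality to hold in expectation, the problem is unchanged. If we require it to hold with probability at least $1/2$, then every $x_2>0$ is feasible for large $x_1$, while $x_2=0$ is infeasible by symmetry. In both cases the infimum is not attained.

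The exceptional set cannot be removed either.

**Example 5.1 (Every Positive Rational Order Can Be Exceptional)**

Let $p=b/a$ with $a,b$ positive integers, let $\xi$ be standard normal in $\Re^2$, and let

$$g(x)=(1+x_1^2)^a-x_1^{2a+4b}x_2^2,\qquad G(x)=E\,g(x+\xi)_+^p.$$

Write $\phi$ for the standard normal density and $c=\int_{-1}^1(1-\theta^2)^p\,d\theta$. Conditioned on $x_1+\xi_1=s\ne0$, the expectation equals

$$(1+s^{-2})^{b+a/2}\int_{-1}^1(1-\theta^2)^p\,\phi(\omega\theta-x_2)\,d\theta,\qquad\omega=(1+s^{-2})^{a/2}s^{-2b}.$$

The first-order term in $\omega$ integrates to zero, so the integral is $c\phi(x_2)+O(s^{-4})$ as $s\to\infty$. The event $|\xi_1|>x_1/2$ contributes less than any power of $1/x_1$. Hence, uniformly for $x_2\in[0,2]$,

$$G(x)=c\phi(x_2)\big(1+(b+a/2)x_1^{-2}\big)+o(x_1^{-2})\qquad\text{as }x_1\to\infty.$$

For large $M$ we therefore have $G(x)>c\phi(x_2)$ on $X=[M,\infty)\times[0,2]$. Take the loss $\psi(s)=s_+^p/(c\phi(1))$, so that the risk constraint reads $G(x)\le c\phi(1)$. The values of $x_2$ at the feasible points of $X$ form the interval $(1,2]$. The risk of the polynomial $x_2$ is $x_2$ plus a constant, so its infimum is not attained.

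### Stochastic Control

Consider the system

$$x_{t+1}=f(x_t,u_t+\xi_t,w_t),\qquad x_t\in\Re^n,\quad u_t\in\Re^m,\quad w_t\in\Re^l,$$

where $\{\xi_t\}$ and $\{w_t\}$ are mutually independent i.i.d. sequences. A *policy* chooses $u_t$ as a measurable function of $x_0$, the noises before time $t$, and an independent source of randomization. Let $J^*(x_0)$ be the infimum over policies of

$$E\sum_{t=0}^\infty\alpha^tg(x_t,u_t+\xi_t,w_t),\qquad0<\alpha\le1.$$

Value iteration generates $J_0=0$ and $J_{k+1}(x)=\inf_uQ_k(x,u)$, where

$$Q_k(x,u)=E\Big\{g(x,u+\xi,w)+\alpha J_k\big(f(x,u+\xi,w)\big)\Big\}. \tag{5.1}$$

No moment assumptions are made, and infinite costs are allowed.

**Proposition 5.4: (Dynamic Programming without Compactness)** Let $f$ be a polynomial map. Let $g$ be a nonnegative polynomial, or more generally a governed function. Assume that $\xi_t$ has a density; the distribution of $w_t$ is arbitrary. Then:

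(a) The infimum defining $J_{k+1}(x)$ is attained for all $k$ and $x$, and every finite-horizon problem has an optimal Borel Markov policy.

(b) $J_k(x)\uparrow J^*(x)$ for all $x$, and $J^*$ is governed and satisfies Bellman's equation.

(c) There is a Borel map $\pi$ such that the stationary policy $u_t=\pi(x_t)$ is optimal for every initial state.

**Proof:** Suppose that $J_k$ is governed. By Prop. 4.1, so is

$$(x,v)\mapsto E\big\{g(x,v,w)+\alpha J_k(f(x,v,w))\big\}.$$

By Prop. 4.3, $Q_k(x,\cdot)$ is cylindrical for every $x$, it has a Borel minimizer $\pi_k(x)$, and $J_{k+1}$ is governed. By induction these statements hold for all $k$.

Under any policy, the conditional expectation of

$$g(x_t,u_t+\xi_t,w_t)+\alpha J_k(x_{t+1}),$$

given the information available at time $t$, is $Q_k(x_t,u_t)\ge J_{k+1}(x_t)$. Hence the expected cost of the first $N$ stages is at least $J_N(x_0)$, with equality when $u_t=\pi_{N-1-t}(x_t)$. This proves (a).

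Since $g\ge0$, the sequence $\{J_k\}$ is nondecreasing, and its limit satisfies $J_\infty\le J^*$. By Prop. 4.1(b), $J_\infty$ is governed. Define $Q_\infty$ by Eq. (5.1) with $J_\infty$ in place of $J_k$. By monotone convergence, $Q_k\uparrow Q_\infty$. Proposition 2.4 with $X=\Re^m$ now gives

$$\min_uQ_\infty(x,u)=\sup_k\min_uQ_k(x,u)=J_\infty(x).$$

By Props. 4.1 and 4.3, the minimum is attained by a Borel map $\pi$. Iterating the identity $J_\infty(x)=Q_\infty(x,\pi(x))$ shows that under the policy $\pi$, for every $N$,

$$J_\infty(x_0)=E\Big\{\sum_{t=0}^{N-1}\alpha^tg\big(x_t,\pi(x_t)+\xi_t,w_t\big)+\alpha^NJ_\infty(x_N)\Big\}.$$

We drop the last term and let $N\to\infty$. The cost of $\pi$ is then at most $J_\infty(x_0)\le J^*(x_0)$, which proves (b) and (c). **Q.E.D.**

The proof of (a) also applies to time-varying data with a governed terminal cost. Taking the history as the state, it covers every multistage problem whose cost is a nonnegative polynomial in the implemented decisions and the disturbances.

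**Example 5.2 (Gaussian State Noise)**

The error in the control need not be explicit in the model. Consider

$$x_{t+1}=a(x_t)+Bu_t+\omega_t,$$

with discount factor $\alpha<1$ and cost per stage $q(x_t)+u_t'Ru_t$. Here $a$ is a polynomial map, $q$ is a nonnegative polynomial, and $R$ is positive semidefinite, possibly zero. The $\omega_t$ are i.i.d. Gaussian with positive definite covariance.

For small $\sigma>0$ we can realize $\omega_t$ as $B\xi_t+w_t$, with $\xi_t\sim N(0,\sigma^2I)$ independent of $w_t$. Replacing $u_t$ by $u_t+\xi_t$ in the cost adds the constant $\sigma^2\,\mathrm{tr}R$ to the expected cost of each stage. Hence value iteration converges and there is an optimal stationary policy.

**Example 5.3 (Role of the Assumptions)**

Without noise, Prop. 5.4 is false. Take the state $(s,y)$, the control $u\in\Re^2$, $\alpha=1$, and

$$f(s,y,u)=(0,\ y+su_1),\qquad g(s,y,u)=y^2+s^2(u_1u_2-1)^2.$$

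From the state $(1,0)$, the cost of $N\ge1$ stages is $(u_1u_2-1)^2+(N-1)u_1^2$, where $u$ is the first control. Thus $J_N(1,0)=0$ for all $N$, while $J^*(1,0)=1$.

Polyhedral control constraints cannot be allowed in general. Consider two scalar stages with standard normal errors, $x_1=u_0+\xi_0$, cost $(u_1+\xi_1-x_1)^2$, and the constraint $u_1\ge0$. After optimizing over $u_1$, the cost is

$$1+E\min\{u_0+\xi_0,0\}^2.$$

Its infimum over $u_0$ is $1$, and it is not attained.
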